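# The Computational Price of Pure Privacy in Statistical Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that pure differential privacy has a computational price in Gaussian linear regression, and we determine that price. With $d$ covariates of unknown covariance and constant target accuracy, $\tilde O(d/\varepsilon)$ samples suffice for an $\varepsilon$-private estimator that runs in exponential time. We give a polynomial-time $\varepsilon$-private estimator that uses
$$\tilde O\big(d^{4/3}/\varepsilon^{2/3}+d/\varepsilon\big)$$
samples, improving on the previous quadratic dependence on $d$. We prove that the exponents are optimal under the planted sparse vector conjecture. The lower bound holds even for estimators that succeed with probability $0.01$, and it extends to proper learning of halfspaces. Under the conjecture, therefore, no efficient general-purpose method for pure privacy can match the exponential mechanism.

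## 1 Introduction

Differential privacy (DP) [DMNS06] has a general-purpose estimator. One truncates the loss of each sample and runs the exponential mechanism [MT07] on the sum. For a typical model with $d$ parameters, this gives constant accuracy from $\tilde O(d/\varepsilon)$ samples. It tolerates unbounded data and satisfies pure DP. However, truncation destroys convexity, and the running time is exponential.

Much recent work seeks the same guarantees in polynomial time. This has been achieved for mean estimation [HKM22] and for learning Gaussians [HKMN23]. Zampetakis and Zhou [ZZ25] asked for an efficient framework that works for unbounded data in general. They gave one for a class of exponential families under approximate DP, and proposed regression as a next target.

**Gaussian Regression.** The simplest test case is linear regression with Gaussian covariates of unknown, possibly ill-conditioned, covariance. Under approximate DP, nearly linearly many samples suffice in polynomial time [BHH+24]. Under pure DP, they suffice in exponential time, while the best polynomial-time algorithm uses at least $d^2$ samples [ABMT25]. This leads to the following question.

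> *Can polynomial-time algorithms match the sample complexity of the exponential mechanism under pure differential privacy?*

Assuming that sparse vectors planted in random subspaces are hard to detect, the answer is no. For Gaussian regression, **the optimal exponent of the dimension is $4/3$ in polynomial time, although it is $1$ in exponential time.**

### 1.1 Contributions

In this summary, the accuracy is constant and the regression vector has norm at most $\mathrm{poly}(d)$.

- (See **Theorem 3.1**.) Under the planted sparse vector conjecture, no polynomial-time $\varepsilon$-DP estimator succeeds with $d^{4/3-c}/\varepsilon^{2/3}$ samples, for any $c>0$ and $\varepsilon\in[1/d,1]$. The theorem also covers $(\varepsilon,\delta)$-DP for very small $\delta$.
- (See **Theorem 4.1**.) A polynomial-time $\varepsilon$-DP estimator succeeds with $\tilde O(d^{4/3}/\varepsilon^{2/3}+d/\varepsilon)$ samples. This result is unconditional.
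- (See **Corollary 3.6**.) The same lower bound holds for proper learning of halfspaces with margin $1/\mathrm{poly}(d)$, where $O(d\log d/\varepsilon)$ samples suffice in exponential time.

**Technical Contributions.** The established route to computational lower bounds for private estimation goes through robustness [GH22]. An $\varepsilon$-DP algorithm with failure probability well below $e^{-\varepsilon k}$ tolerates $k$ corrupted samples, so it inherits the hardness of robust estimation. This argument says nothing about algorithms that fail with constant probability, and the distinction is real. Robust parity learning is believed to be hard, yet parities are efficiently learnable under pure DP from $O(d/\varepsilon)$ samples at constant confidence [KLN+11].

We instead combine pseudorandomness with a packing argument. We construct one dataset with exponentially many completions, each of which changes only $k\approx d/\varepsilon$ samples. A random completion looks to an efficient algorithm like a genuine regression dataset, so an accurate algorithm must output its apparent regression vector. These vectors point in exponentially many directions, which is more information than a pure DP algorithm can extract from $k$ samples. To our knowledge, this is the first polynomial information–computation gap caused by privacy in Gaussian estimation at constant success probability.

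Our algorithm applies the exponential mechanism to a sum-of-squares (SoS) relaxation of the truncated squared loss. It never estimates the covariance. It is accurate as soon as SoS can certify that no $k$ samples dominate any direction, which is the structure that the lower bound plants. Both arguments reach their limit at $n^3\approx k^2d^2$.

### 1.2 Related Works

**DP Regression.** Exponential-time estimators with nearly optimal sample complexity appear in [LKO22, AUZ23]. Brown et al. [BHH+24] give an efficient approximate-DP estimator with linear dependence on $d$ and no dependence on the condition number. The closest work to ours is by Anderson, Bakshi, Majid and Tiegel [ABMT25]. They give an efficient pure-DP estimator with quadratic dependence on $d$ and a better dependence on the accuracy than ours. Their evidence for the quadratic term goes through robustness, so it does not conflict with Theorem 4.1.

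**DP Linear Programming.** Kaplan et al. [KMM+25] and Ene et al. [ENNV25] give efficient approximate-DP algorithms for linear feasibility, and ask how close one can get to linear dependence on $d$. Corollary 3.6 rules out linear dependence under pure DP.

**Hardness of Private Estimation.** Every learnable class of distributions is learnable under approximate DP if running time is ignored [AAB+26]. Cryptographic constructions give tasks that privacy makes intractable [UV11, BZ16]. For natural tasks, computational tradeoffs have been studied through the connection to robustness [GH22, ABMT25, CDMM26]. Packing arguments are due to Hardt and Talwar [HT10]. Negatively spiked Gaussians have been used to build hard instances of non-private sparse regression [KKMR24, BDT24].

**Sum-of-Squares Algorithms.** The SoS exponential mechanism is due to [HKM22, HKMN23], and SoS regression with selection variables is due to [KKM18]. Our Lemma 4.3 is a version of the sparse singular value certificates of Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25], who introduced the Schatten-norm approach that we follow. We include a short proof for the range that we need.

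## 2 Preliminaries

Appendix A collects the standard tools that we use.

### 2.1 Notation

We write $\|z\|_\Sigma=\sqrt{z^\top\Sigma z}$, and $B_r(z)$ for the closed Euclidean ball of radius $r$ about $z$. Matrix norms are operator norms. The notation $\tilde O$ hides polylogarithmic factors in the parameters. Two datasets are neighbors if they differ in one entry, and $\varepsilon$-DP means $(\varepsilon,0)$-DP.

Running times are in the real-number model customary for SoS algorithms. Thus we can sample Gaussians, and a semidefinite program of polynomial size with bounded variables counts as solvable in polynomial time. See [HKMN23] for a finite-precision treatment of mechanisms of this type. Parameters that depend on the dimension are assumed to be efficiently computable.

### 2.2 Gaussian Regression

A sample from the model $Q_{\theta,\Sigma}$ is a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with
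$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle\theta,x\rangle+\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x.$$
Both $\theta$ and $\Sigma$ are unknown, subject to $\|\theta\|\le R$ and $0\prec\Sigma\preceq I$. Some bound $R$ is necessary under pure DP. The error of an estimate $\hat\theta$ is the prediction error $\|\hat\theta-\theta\|_\Sigma$. Privacy must hold for all datasets.

### 2.3 The Planted Sparse Vector Problem

Let $\eta\in(0,\frac12]$ and $\sigma=1/m$. Given $g_1,\dots,g_N\in\mathbb R^m$, the task is to distinguish the following two cases.

- **Null.** The $g_i$ are i.i.d. $\mathcal N(0,I)$.
- **Planted.** A unit vector $v$ is drawn uniformly. Given $v$, the $g_i$ are i.i.d. With probability $1-\eta$, the vector $g_i$ is an *inlier*, drawn from $\mathcal N(0,I-(1-\sigma^2)vv^\top)$. Otherwise it is an *outlier*, drawn from $\mathcal N(0,I+(1-\sigma^2)(\eta^{-1}-1)vv^\top)$.

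The covariance is $I$ in both cases. In the planted case, the column span of the $N\times m$ data matrix contains the vector $(\langle g_i,v\rangle)_i$. Up to noise of size $\sigma$, only about $\eta N$ entries of this vector are nonzero.

**Assumption 2.1 (Planted Sparse Vector Conjecture).** *Let $c>0$ be constant, and let $\eta=\eta(m)$ and $N=N(m)$ satisfy $m\le N\le\eta^2m^{2-c}$. Then no polynomial-time algorithm distinguishes the two cases with error probability $o(1)$.*

This problem has been studied extensively [BKS14, HSSS16, MW21, DHPT25]. The threshold $N\approx\eta^2m^2$ was identified by Mao and Wein [MW21], who gave a spectral algorithm above it and low-degree lower bounds below it. Lattice methods do better when the planted entries are discrete and essentially noiseless [ZSWB22]. They do not apply here, since our entries are continuous and noisy.

The noise only weakens the assumption: replacing each $g_i$ by $\sqrt{1-\sigma^2}\,g_i+\sigma g_i'$, with fresh Gaussians $g_i'$, reduces the noiseless problem to ours. Proposition A.5 verifies the low-degree evidence for the exact distribution above.

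## 3 Hardness of Pure Private Regression

Our main result is the following lower bound.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and fix $c>0$. Let $\varepsilon\in[1/d,1]$, $\delta\in[0,e^{-\sqrt d}]$ and $h=\min\{d,\ln(1/\delta)\}$. There is no polynomial-time $(\varepsilon,\delta)$-DP algorithm that, for all large $d$, uses*
$$n\le d^{-c}\,(dh/\varepsilon)^{2/3}$$
*samples from $Q_{\theta,\Sigma}$ and achieves $\|\hat\theta-\theta\|_\Sigma\le\ln d$ with probability at least $0.01$ whenever $\|\theta\|\le d^3$ and $d^{-2}I\preceq\Sigma\preceq I$.*

For pure DP we have $h=d$, and the bound is $d^{4/3-c}/\varepsilon^{2/3}$. Since the permitted error is $\ln d$, even a warm start is hard to compute.

**Remark 3.2 (The term $d/\varepsilon$).** Pure DP also requires $n=\Omega(d/\varepsilon)$, regardless of running time. Take $\Sigma=I$ and $2^d$ disjoint balls of radius $\ln d$ centered in $B_{d^3}(0)$. By group privacy, the output on any fixed dataset lies in each ball with probability at least $0.01e^{-\varepsilon n}$. Hence $0.01\cdot 2^de^{-\varepsilon n}\le1$. This bound dominates when $\varepsilon<1/d$.

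**Pseudocode.** Suppose that an algorithm $\mathcal A$ as in Theorem 3.1 exists. Let $d=2m$ and $\alpha=\ln d$. Algorithm 3.1 turns a batch of vectors into a regression dataset with a known answer, and tests whether $\mathcal A$ finds it.

> **Algorithm 3.1: Trial at scale $\gamma$**
>
> **Input:** vectors $g_i=(a_i,\xi_i)\in\mathbb R^{m-1}\times\mathbb R$ for $i\in[n]$, and a scale $\gamma\in[1/d,1]$.
>
> 1. Independently draw a Haar-random orthogonal $d\times d$ matrix $U$, a vector $\theta\sim\mathcal N(0,d^4I_d)$, and $b_1,\dots,b_n\sim\mathcal N(0,I_{m+1})$.
> 2. Set $x_i=U(a_i,\gamma b_i)$ and $y_i=\langle\theta,x_i\rangle+\xi_i$. Let $D=((x_i,y_i))_{i\le n}$.
> 3. Set $\Sigma=U\,\mathrm{diag}(I_{m-1},\gamma^2I_{m+1})\,U^\top$.
> 4. Accept if $\|\mathcal A(D)-\theta\|_\Sigma\le\alpha$.

### 3.1 Technical Overview

The covariates have a *wide* subspace, of variance $1$, and a *narrow* subspace, of variance $\gamma^2$. In the null case, $D$ is a genuine regression dataset, so the trial accepts with constant probability (Section 3.2).

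In the planted case, each inlier nearly satisfies $\langle v,g_i\rangle=0$. This relation has two effects on the inliers.

1. Their variance is small in one hidden direction $\omega$ of the wide subspace.
2. Their label noise is nearly a large multiple $\kappa\langle\omega,x_i\rangle$ of that coordinate. They therefore follow a regression with vector $\theta'=\theta+\kappa\omega$.

The narrow subspace serves to hide $\omega$. For the right $\gamma$, the inliers have the same variance along $\omega$ as along the $m+1$ narrow directions. They then reveal only a subspace of dimension $m+2$ that contains $\omega$ (Section 3.3).

To pass the test, $\mathcal A$ must move from $\theta'$ in the direction $-\omega$. Only the outliers carry that information, and privacy prevents $\mathcal A$ from extracting it (Section 3.4). The trial therefore rejects, which distinguishes the two cases.

### 3.2 The Null Case

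**Lemma 3.3.** *In the null case, for every $\gamma\in[1/d,1]$ and all large $d$, the trial accepts with probability at least $0.005$.*

*Proof.* Given $U$ and $\theta$, the dataset consists of i.i.d. samples from $Q_{\theta,\Sigma}$, and $d^{-2}I\preceq\Sigma\preceq I$. Moreover, $\|\theta\|\le d^3$ with probability $1-o(1)$. The claim follows from the accuracy of $\mathcal A$. ∎

### 3.3 The Inliers Hide a Direction

Call $v$ *typical* if its last coordinate satisfies $d^{-0.6}\le|v_m|\le d^{-0.4}$. This holds with probability $1-o(1)$. Fix a typical $v=(v',v_m)$ and define
$$w=-\operatorname{sign}(v_m)\frac{v'}{\|v'\|},\qquad \gamma_0^2=v_m^2+\sigma^2\|v'\|^2,\qquad \kappa=\frac{(1-\sigma^2)\,|v_m|\,\|v'\|}{\gamma_0^2}.$$
Since $\sigma=2/d$, we have
$$\gamma_0=(1+o(1))|v_m|,\qquad\kappa\gamma_0=1+o(1).\tag{1}$$
Let $\omega=U(w,0)$, and let $W$ be the span of $\omega$ and the narrow subspace $U(\{0\}\times\mathbb R^{m+1})$.

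The *ideal trial* is Algorithm 3.1 with two changes. It uses $\gamma=\gamma_0$. It also sets $\theta=\theta'-\kappa\omega$, where $\theta'\sim\mathcal N(0,d^4I)$ is independent of everything else. Let $D_0$ be the dataset obtained from $D$ by replacing each sample that comes from an outlier with $(0,0)$.

**Lemma 3.4.** *In the ideal trial, conditionally on $(W,\theta',D_0)$, the vector $\omega$ is uniform on the unit sphere of $W$.*

The proof is deferred to Appendix B.1.

### 3.4 The Planted Case

Set
$$k=\frac{h}{300\,\alpha^2\varepsilon},\qquad \eta=\min\Big\{\frac12,\frac{k}{2n}\Big\}.\tag{2}$$

**Lemma 3.5.** *Let $n\le d^2$, let $v$ be typical, and let $|\gamma-\gamma_0|\le d^{-5}$. In the planted case with direction $v$, the trial at scale $\gamma$ accepts with probability $O(1/d)$.*

The proof is deferred to Appendix B.2. It compares $\mathcal A(D)$ with $\mathcal A(D_0)$ by group privacy and then applies Lemma 3.4.

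### 3.5 Proof of Theorem 3.1

First, $\mathcal A$ must use at least $d$ samples. Otherwise, take $\Sigma=I$ and $\theta\sim\mathcal N(0,d^4I)$. Given the data, $\theta$ still has distribution $\mathcal N(0,d^4)$ along a direction orthogonal to all covariates, so the success probability is $o(1)$. By letting $\mathcal A$ ignore extra samples, we may therefore assume that
$$d\le n=\lfloor d^{-c}(dh/\varepsilon)^{2/3}\rfloor\le d^{2-c}.$$

Take an instance of the planted sparse vector problem with $\eta$ as in (2) and $N=Bn$, where $B=\lceil\ln^2d\rceil$. Split it into $B$ batches. Let $\Gamma$ be the set of multiples of $d^{-5}$ in $[1/d,1]$. Run a trial with fresh randomness for every batch and every $\gamma\in\Gamma$. Answer "null" if, for every $\gamma\in\Gamma$, some batch accepts. This takes polynomial time.

In the null case, the batches are independent. By Lemma 3.3, the error probability is at most $d^5\cdot0.995^B=o(1)$.

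In the planted case, $v$ is typical with probability $1-o(1)$. By (1), some $\gamma\in\Gamma$ is then within $d^{-5}$ of $\gamma_0$. By Lemma 3.5, all batches reject at this scale with probability $1-O(B/d)$.

It remains to check the parameter range. Clearly $N\ge m$. If $\eta=\frac12$, then $N\le Bd^{2-c}\le\eta^2m^{2-c/2}$ for large $d$. Otherwise,
$$\eta^2m^2=\frac{k^2m^2}{4n^2}=\Omega\Big(\frac{(dh/\varepsilon)^2}{\alpha^4n^2}\Big)=\Omega\Big(\frac{d^{3c}\,n}{\alpha^4}\Big),$$
and again $N\le\eta^2m^{2-c/2}$. This contradicts Assumption 2.1. ∎

### 3.6 Halfspaces

A distribution on labeled points $(z,s)\in\mathbb R^d\times\{\pm1\}$ has *margin* $\rho$ if some unit vector $p$ satisfies $s\langle p,z\rangle\ge\rho\|z\|>0$ almost surely. The exponential mechanism over a net of the sphere learns such a distribution to constant error from $O(d\log(1/\rho)/\varepsilon)$ samples [KLN+11].

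**Corollary 3.6.** *Suppose Assumption 2.1 holds. Let $c>0$ and $\varepsilon\in[1/d,1]$. No polynomial-time $\varepsilon$-DP algorithm can, for all large $d$ and all distributions with margin $d^{-7}$, use at most $d^{4/3-c}/\varepsilon^{2/3}$ samples and output with probability at least $\frac12$ a homogeneous halfspace of error at most $0.1$.*

The proof is deferred to Appendix B.3.

## 4 A Matching Algorithm via Truncation

**Theorem 4.1.** *Let $\varepsilon,\alpha\in(0,1]$ and $R\ge1$. There is a polynomial-time $\varepsilon$-DP algorithm that, given*
$$n=\tilde O\bigg(\Big(\frac{d^2}{\alpha^2\varepsilon}\Big)^{2/3}+\frac{d}{\alpha^2\varepsilon}\bigg)$$
*samples from $Q_{\theta^\star,\Sigma}$ with $\|\theta^\star\|\le R$ and $0\prec\Sigma\preceq I$, outputs $\hat\theta$ with $\|\hat\theta-\theta^\star\|_\Sigma\le\alpha$ with probability at least $0.9$. Without the restriction on running time, the first term can be omitted.*

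The dependence on $R$ is polylogarithmic, and there is no dependence on the condition number of $\Sigma$.

**Pseudocode.** Set
$$r=\frac\alpha4,\qquad H=\Big\lceil\frac4\varepsilon\big(d\ln(1+R/r)+5\big)\Big\rceil,\qquad\lambda=\frac{32H}{\alpha^2n},\qquad k=\frac{66H}{\alpha^2}.$$
For a dataset $D$, define a polynomial in the variables $u_1,\dots,u_n$ and $\theta\in\mathbb R^d$ by
$$F_D(u,\theta)=\sum_{i=1}^n\Big[u_i+\lambda(1-u_i)\big(y_i-\langle x_i,\theta\rangle\big)^2\Big].$$
Its minimum over $u\in\{0,1\}^n$ is the truncated loss $\sum_i\min\{1,\lambda(y_i-\langle x_i,\theta\rangle)^2\}$.

We work modulo the identities $u_i^2=u_i$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $10$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le5$. It has *level $t$* for $D$ if
$$\tilde{\mathbb E}\big[p^2(R^2-\|\theta\|^2)\big]\ge0\quad(\deg p\le4),\qquad \tilde{\mathbb E}\big[p^2(t-F_D)\big]\ge0\quad(\deg p\le3).$$
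Define
$$K_t(D)=\{\tilde{\mathbb E}\theta:\tilde{\mathbb E}\text{ has level }t\text{ for }D\}+B_r(0).$$
These sets are convex, increase with $t$, and are described by bounded semidefinite programs of polynomial size. Taking $u=(1,\dots,1)$ shows that $K_n(D)=B_{R+r}(0)$.

> **Algorithm 4.1: Exponential mechanism for the relaxed truncated loss**
>
> **Input:** dataset $D$ and parameters $\varepsilon,\alpha,R$.
>
> 1. For $z\in B_{R+r}(0)$, let $S_D(z)=\min\{t\in\{0,\dots,n\}:z\in K_t(D)\}$.
> 2. Output a sample from the density $\pi_D(z)\propto\exp(-\varepsilon S_D(z)/4)$ on $B_{R+r}(0)$.

### 4.1 Sensitivity

**Lemma 4.2.** *If $D$ and $D'$ are neighbors, then $|S_D-S_{D'}|\le1$ everywhere. Consequently, $\pi_D\le e^{\varepsilon/2}\pi_{D'}$.*

The proof is deferred to Appendix C.1.

### 4.2 Certifying That Few Samples Dominate No Direction

**Lemma 4.3.** *Let $d\le k\le n$, and let $z_1,\dots,z_n$ be i.i.d. $\mathcal N(0,I_d)$. With probability at least $0.98$, the following holds. Let $\Delta$ be any affine function of $\theta$ with values in $\mathbb R^d$. Let $\tilde{\mathbb E}$ be any pseudo-expectation with $\tilde{\mathbb E}[p^2(k-\sum_iu_i)]\ge0$ whenever $\deg p\le3$. Then*
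$$\tilde{\mathbb E}\sum_iu_i\langle z_i,\Delta\rangle^2\le\Big(k+\tilde O\big(k^2d^2n+k^2n^2\big)^{1/4}\Big)\,\tilde{\mathbb E}\|\Delta\|^2 .$$

The coefficient is at most $n/10$ once $n$ exceeds $(kd)^{2/3}+k$ by a polylogarithmic factor. This is the source of the exponent $4/3$. The proof is deferred to Appendix C.2.

### 4.3 Accuracy and Sampling

**Lemma 4.4.** *For $n$ as in Theorem 4.1, with probability at least $0.95$ over the data, a sample $z\sim\pi_D$ satisfies $\|z-\theta^\star\|_\Sigma\le3\alpha/4$ with probability at least $0.99$.*

Let $Y$ be the finite set obtained by rounding $B_{R+r}(0)$ to the grid $(r/\sqrt d)\mathbb Z^d$. Rounding moves a point by at most $r$. Let $\bar\pi_D$ be the law of a rounded sample from $\pi_D$.

**Lemma 4.5.** *For any $\zeta\in(0,1)$, in time polynomial in $n,d,1/\varepsilon,\log(R/r)$ and $\log(1/\zeta)$, one can sample from a law $\mu_D$ on $Y$ such that, for every $E\subseteq Y$,*
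$$e^{-\varepsilon/8}\bar\pi_D(E)-\zeta\le\mu_D(E)\le e^{\varepsilon/8}\bar\pi_D(E)+\zeta .$$

The proofs are deferred to Appendices C.3 and C.4.

### 4.4 Proof of Theorem 4.1

Take $\zeta=\varepsilon/(1600|Y|)$, so that $\log(1/\zeta)$ is polynomial in the parameters. Output a uniform point of $Y$ with probability $0.01$, and a sample from $\mu_D$ otherwise. Call the resulting law $\nu_D$.

For neighbors $D,D'$ and any $z\in Y$, Lemmas 4.2 and 4.5 give
$$\nu_D(z)\le e^{3\varepsilon/4}\nu_{D'}(z)+4\zeta\le e^{\varepsilon}\nu_{D'}(z).$$
The last step uses $\nu_{D'}(z)\ge0.01/|Y|$. Thus the algorithm is $\varepsilon$-DP. By Lemma 4.4 and $\Sigma\preceq I$, its error exceeds $\alpha$ with probability at most $0.05+0.01e^{1/8}+\zeta+0.01<0.1$.

For the last claim, define $K_t(D)$ using only evaluations at points $(u,\theta)\in\{0,1\}^n\times B_R(0)$, and sample from $\pi_D$ exactly. The proofs of Lemmas 4.2 and 4.4 still apply, with the following fact in place of Lemma 4.3. By Proposition A.2 and a union bound, with probability at least $0.99$, every set $J$ of at most $k$ indices satisfies $\|\sum_{i\in J}z_iz_i^\top\|=O(d+k\ln n)$. This is at most $n/10$ for a suitable $n=\tilde O(k)$. ∎

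## 5 Conclusion & Future Work

Under the planted sparse vector conjecture, pure privacy raises the sample exponent of efficient Gaussian regression from $1$ to $4/3$. The increase is computational, and it disappears under approximate DP with $\delta=1/\mathrm{poly}(d)$ [BHH+24].

Our bounds match in the exponents of $d$ and $\varepsilon$, but we do not determine the optimal dependence on $\alpha$. For halfspaces, we prove only a lower bound, and only for proper learners. It also remains open whether estimating a Gaussian mean in Mahalanobis distance has a similar gap at constant success probability.

## A Deferred Preliminaries

### A.1 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. Iterating the definition gives group privacy.

**Proposition A.1.** *If $D$ and $D'$ differ in at most $k$ entries, then $\Pr[\mathcal A(D)\in E]\le e^{\varepsilon k}(\Pr[\mathcal A(D')\in E]+k\delta)$.*

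### A.2 Concentration Inequalities and Sampling

**Proposition A.2 (Standard estimates).**

1. *If $\omega$ is uniform on the unit sphere of a $q$-dimensional subspace, $\|z\|\le1$ and $t>0$, then $\Pr[\langle\omega,z\rangle\ge t]\le e^{-qt^2/2}$.*
2. *An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$, except with probability $e^{-t^2/2}$. If $n\ge d$, its least singular value is at least $\sqrt n-\sqrt d-t$, except with the same probability.*

**Theorem A.3 (Matrix chaos).**

1. *(Decoupling; [PG99, Theorem 3.1.1].) Let $X_1,\dots,X_n$ be independent, and let $X^{(1)},\dots,X^{(4)}$ be independent copies of this sequence. For integrable matrix-valued functions $f_{iajb}$, with both sums taken over distinct indices,*
$$\mathbb E\Big\|\sum f_{iajb}(X_i,X_a,X_j,X_b)\Big\|\le C\,\mathbb E\Big\|\sum f_{iajb}(X_i^{(1)},X_a^{(2)},X_j^{(3)},X_b^{(4)})\Big\|.$$
2. *(Iterated noncommutative Khintchine inequality; [HP93], see also [BLNH25].) Let $G=\sum_{s_1,\dots,s_q}g^{(1)}_{s_1}\cdots g^{(q)}_{s_q}C_{s_1\dots s_q}$, where the $g^{(l)}_s$ are independent standard Gaussians and the $C_{s_1\dots s_q}$ are fixed matrices. A* flattening *is a matrix formed from their entries by appending each $s_l$ to either the row label or the column label. If all dimensions and index ranges are at most $P\ge2$, then $\mathbb E\|G\|$ is at most $C_q(\ln P)^{q/2}$ times the largest norm of a flattening.*

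**Theorem A.4 (Convex bodies; [LV06]).** *Suppose we have a membership oracle for a convex body $K\subseteq B_{R'}(0)$, and a point $z$ with $B_r(z)\subseteq K$. In time $\mathrm{poly}(d,\log(R'/r),1/\tau,\log(1/\zeta))$, one can estimate $\mathrm{vol}(K)$ within a factor $e^{\pm\tau}$ with probability $1-\zeta$, and sample within total variation distance $\zeta$ of the uniform law on $K$.*

### A.3 Low-Degree Evidence for Assumption 2.1

The following computation follows [MW21].

**Proposition A.5.** *In the range of Assumption 2.1, every polynomial $f$ of degree at most $\ell=m^{c/3}$ satisfies*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}.$$

*Proof.* Let $\psi_j$ be the orthonormal Hermite polynomials, and let $c_j=\mathbb E_{\rm planted}\,\psi_j(\langle v,g_1\rangle)$. Then $c_j=0$ for odd $j$, and $c_2=0$. For $X\sim\mathcal N(0,\tau^2)$ we have $|\mathbb E\psi_{2j}(X)|\le|\tau^2-1|^j$. Hence $|c_{2j}|\le2\eta^{1-j}$ for $j\ge1$.

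We have $\mathbb E_{\rm planted}f=\mathbb E_{\rm null}[fL]$, where
$$L=\mathbb E_v\sum_{j_1+\dots+j_N\le\ell}\ \prod_ic_{j_i}\psi_{j_i}(\langle v,g_i\rangle).$$
Let $\bar v$ be an independent copy of $v$. Under the null, $\mathbb E_g[\psi_j(\langle v,g\rangle)\psi_l(\langle\bar v,g\rangle)]=\mathbf 1_{j=l}\langle v,\bar v\rangle^j$. Also $\mathbb E\langle v,\bar v\rangle^t\le(\ell/m)^{t/2}$ for even $t\le\ell$. Since $\eta^2m\ge m^c$, it follows that
$$\mathbb E_{\rm null}L^2\le\Big(1+\sum_{j\ge2}4\eta^2\Big(\frac{\ell}{\eta^2m}\Big)^j\Big)^N\le\exp\Big(\frac{8N\ell^2}{\eta^2m^2}\Big)=1+o(1).$$
As $\mathbb E_{\rm null}L=1$, the claim follows from Cauchy–Schwarz. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 3.4

An inlier $(a,\xi)$ is Gaussian with covariance $I-(1-\sigma^2)vv^\top$, and $v$ lies in the span of $(w,0)$ and $(0,1)$. Hence the component of $a$ orthogonal to $w$ is standard Gaussian on $w^\perp$ and independent of $(\langle w,a\rangle,\xi)$. Moreover,
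$$\mathrm{Var}\langle w,a\rangle=1-(1-\sigma^2)\|v'\|^2=\gamma_0^2,\qquad\mathrm{Cov}(\langle w,a\rangle,\xi)=\kappa\gamma_0^2.$$
Thus $\xi=\kappa\langle w,a\rangle+\xi'$, where $\xi'$ is a centered Gaussian independent of $a$ whose variance depends only on $v$.

Now condition on $U$ and $\theta'$, and let $\Pi_W$ be the orthogonal projection onto $W$. Since $\gamma=\gamma_0$ and $\langle w,a\rangle=\langle\omega,x\rangle$, an inlier produces the sample
$$x\sim\mathcal N\big(0,\,I-(1-\gamma_0^2)\Pi_W\big),\qquad y=\langle\theta+\kappa\omega,x\rangle+\xi'=\langle\theta',x\rangle+\xi'.$$
Each entry of $D_0$ is independently such a sample with probability $1-\eta$, and is $(0,0)$ otherwise. So the law of $D_0$ given $(U,\theta')$ depends only on $(W,\theta')$.

Since $\theta'$ is independent of $U$, the law of $\omega$ given $(W,\theta',D_0)$ equals its law given $W$. This law is uniform on the unit sphere of $W$, by the invariance of Haar measure. ∎

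### B.2 Proof of Lemma 3.5

Write $\theta'=\theta+\kappa\omega$ in the actual trial as well, and define the cone
$$C=\Big\{z\ne\theta':\ \langle\omega,\theta'-z\rangle\ge\frac{\|\theta'-z\|}{6\alpha}\Big\}.$$

**Acceptance implies $\mathcal A(D)\in C$.** Suppose $\|z-\theta\|_\Sigma\le\alpha$. Since $\Sigma\omega=\omega$ and $\Sigma\succeq\gamma^2I$, we have $|\langle\omega,z-\theta\rangle|\le\alpha$ and $\|z-\theta\|\le\alpha/\gamma$. By (1), for large $d$ we have $\kappa\ge2\alpha$ and $\kappa\gamma\ge\frac12$. Therefore
$$\langle\omega,\theta'-z\rangle\ge\kappa-\alpha\ge\frac\kappa2,\qquad\|\theta'-z\|\le\kappa+\frac\alpha\gamma\le3\alpha\kappa,$$
so $z\in C$.

**Passing to the ideal trial.** The event $\{\mathcal A(D)\in C\}$ is determined by $U$, $\theta$, the vectors $g_i$, the vectors $\gamma b_i$, and the coins of $\mathcal A$. Given $U$, shifting the mean of $\theta$ by $-\kappa\omega$ costs at most $\kappa/d^2=O(1/d)$ in total variation. Replacing the $\gamma b_i$ by $\gamma_0b_i$ costs $O(\sqrt{nd}\,|\gamma/\gamma_0-1|)=O(1/d)$. Both bounds follow from Pinsker's inequality. It therefore suffices to bound the probability of this event in the ideal trial.

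**Group privacy.** The expected number of outliers is at most $k/2$. By a Chernoff bound, there are at most $k$ of them except with probability $e^{-k/6}$. When this holds, $D$ and $D_0$ differ in at most $k$ entries. Apply Proposition A.1 conditionally on everything except the coins of $\mathcal A$, and then average. This gives
$$\Pr[\mathcal A(D)\in C]\le e^{-k/6}+e^{\varepsilon k}\big(\Pr[\mathcal A(D_0)\in C]+k\delta\big).$$

By Lemma 3.4, $\omega$ is uniform on the unit sphere of $W$ even after conditioning on $W$, $\theta'$ and $\mathcal A(D_0)$. Since $\dim W\ge d/2$, Proposition A.2 gives
$$\Pr[\mathcal A(D_0)\in C]\le\exp\big(-d/(144\alpha^2)\big).$$
Finally, $\varepsilon k=h/(300\alpha^2)$, $\sqrt d\le h\le d$, $k\le d^2$ and $\delta\le e^{-h}$. Hence $\Pr[\mathcal A(D)\in C]\le\exp(-\Omega(\sqrt d/\alpha^2))$ in the ideal trial, which proves the lemma. ∎

### B.3 Proof of Corollary 3.6

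We turn a learner in dimension $d+1$ into a regression algorithm in dimension $d$. Let $\alpha=\ln d$. Map each sample $(x,y)$ to the point $z=(x,\,y+s\alpha)$ with label $s$, where $s$ is an independent uniform sign. Running the learner on the resulting dataset is $\varepsilon$-DP.

Suppose $\|\theta\|\le d^3$ and $\Sigma\preceq I$. Except with superpolynomially small probability, a sample has $|\xi|\le\alpha-1$ and $\|x\|\le2\sqrt d$. On this event,
$$s\langle(-\theta,1),z\rangle=s\xi+\alpha\ge1,\qquad\|(-\theta,1)\|\,\|z\|=O(d^{6.5}).$$
Conditioned on this event, the distribution has margin $(d+1)^{-7}$ for large $d$. So with probability $\frac12-o(1)$, the learner outputs a vector $(p,p_0)$ whose error on the unconditioned distribution is at most $0.11$.

On that distribution, $s\langle(p,p_0),z\rangle$ is Gaussian with mean $p_0\alpha$ and variance $\|p+p_0\theta\|_\Sigma^2+p_0^2$. Since $0.11<\Pr[\mathcal N(0,1)\le-1]$, the mean exceeds the standard deviation. Hence $p_0>0$, and $\hat\theta=-p/p_0$ satisfies $\|\hat\theta-\theta\|_\Sigma\le\alpha$. This contradicts Theorem 3.1 with $c/2$ in place of $c$. ∎

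## C Omitted Proofs from Section 4

### C.1 Proof of Lemma 4.2

Let $D$ and $D'$ differ in entry $i$, and let $\tilde{\mathbb E}$ have level $t$ for $D$. For a polynomial $p$, let $\bar p$ be the result of substituting $u_i=1$. Define $\tilde{\mathbb E}'p=\tilde{\mathbb E}\bar p$. This is a pseudo-expectation that satisfies the ball constraint and has $\tilde{\mathbb E}'\theta=\tilde{\mathbb E}\theta$.

Let $(x_i,y_i)$ be the $i$-th entry of $D$. For $\deg p\le3$,
$$\tilde{\mathbb E}'\big[p^2(t+1-F_{D'})\big]=\tilde{\mathbb E}\big[\bar p^2(t-F_D)\big]+\tilde{\mathbb E}\big[(\bar pu_i)^2\big]+\lambda\,\tilde{\mathbb E}\Big[\big(\bar p(1-u_i)(y_i-\langle x_i,\theta\rangle)\big)^2\Big]\ge0.$$
Hence $K_t(D)\subseteq K_{t+1}(D')$, and by symmetry $|S_D-S_{D'}|\le1$. The unnormalized densities and their integrals each differ by a factor of at most $e^{\varepsilon/4}$. ∎

### C.2 Proof of Lemma 4.3

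Let $A_i=z_iz_i^\top-I$. Let $T$ be the $n^2\times n^2$ matrix whose entry $T_{(i,j),(a,b)}$ equals $\operatorname{tr}(A_iA_aA_jA_b)$ if $i,a,j,b$ are distinct, and is $0$ otherwise.

**Lemma C.1.** *For $d\le n$, we have $\mathbb E\|T\|=\tilde O(nd^2+n^2)$.*

*Proof.* We first make three changes, each at the cost of a constant factor.

First, by Theorem A.3(1), we may let the four positions in the trace use independent copies of the sequence $(z_i)$.

Second, the matrix is then linear in each copy of $(A_i)$. By Jensen's inequality, we may replace $z_iz_i^\top-I$ by $z_iz_i^\top-z_i'z_i'^\top$, where the $z_i'$ are fresh standard Gaussians. This difference equals $p_iq_i^\top+q_ip_i^\top$ for the independent standard Gaussians $p_i,q_i=(z_i\pm z_i')/\sqrt2$. By the triangle inequality and symmetry, we may replace it by $p_iq_i^\top$.

Third, we drop the requirement that the indices be distinct. Imposing $i\ne j$ or $a\ne b$ deletes rows or columns, which cannot increase the norm. Imposing $i\ne a$ subtracts a block-diagonal part of the matrix, which at most doubles the norm. The same holds for the other three conditions.

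It remains to bound the matrix with entries
$$\sum_{\mu_1,\dots,\mu_4\in[d]}q^{(1)}_{i\mu_1}p^{(2)}_{a\mu_1}\;q^{(2)}_{a\mu_2}p^{(3)}_{j\mu_2}\;q^{(3)}_{j\mu_3}p^{(4)}_{b\mu_3}\;q^{(4)}_{b\mu_4}p^{(1)}_{i\mu_4}.$$
The eight Gaussian arrays are independent, so Theorem A.3(2) applies.

Fix a flattening. Let $V$ be the set of those symbols among $i,a,j,b,\mu_1,\dots,\mu_4$ that occur in both its row label and its column label. Let $\|V\|$ denote the product of the sizes of their ranges. After zero rows and columns are deleted, the flattening is block diagonal, with one all-ones block for each assignment to $V$. Each block has $n^4d^4/\|V\|$ entries, so the norm is $(n^4d^4/\|V\|)^{1/2}$.

We claim that $V$ meets each of the triples
$$\{i,\mu_1,a\},\quad\{a,\mu_2,j\},\quad\{j,\mu_3,b\},\quad\{b,\mu_4,i\}.$$
Indeed, $i$ always occurs in the row label and $a$ in the column label. If neither is in $V$, then the pair $(i,\mu_1)$ was appended to the row label and $(a,\mu_1)$ to the column label, so $\mu_1\in V$. The other triples are symmetric.

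Each of $i,a,j,b$ has range $n$ and lies in two triples. Each $\mu_l$ has range $d$ and lies in one. Therefore $\|V\|\ge\min\{\sqrt n,d\}^4$, and every flattening has norm at most $\max\{nd^2,n^2\}$. ∎

*Proof of Lemma 4.3.* Let $Z$ be the matrix with rows $z_i$, and let $G_{ij}=\langle z_i,z_j\rangle$. By Lemma C.1, Markov's inequality and Gaussian tail bounds, with probability at least $0.98$,
$$\|T\|=\tilde O(nd^2+n^2),\qquad\|Z\|^2=O(n),\qquad G_{ii}=\tilde O(d),\qquad|G_{ij}|=\tilde O(\sqrt d)\quad(i\ne j).$$
We condition on this event.

Let $M=\sum_iu_iA_i$. For a polynomial $f$ in $u$, write $\mathcal L[f]=\tilde{\mathbb E}[f\,\|\Delta\|^2]$. Then $\mathcal L[p^2]\ge0$ for $\deg p\le4$, and $\mathcal L[p^2(k-\sum_iu_i)]\ge0$ for $\deg p\le2$. Every monomial in $u$ equals its own square. So $\mathcal L$ is nonnegative on monomials of degree at most $4$, and by induction
$$\mathcal L\Big[\Big(\sum_iu_i\Big)^s\Big]\le k^s\mathcal L[1]\qquad(s=1,2,3).\tag{3}$$

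**Reduction to a trace.** We have $\sum_iu_i\langle z_i,\Delta\rangle^2=\|\Delta\|^2\sum_iu_i+\langle\Delta,M\Delta\rangle$. By (3), the first term contributes at most $k\mathcal L[1]$. For the second, two applications of Cauchy–Schwarz give
$$\tilde{\mathbb E}\langle\Delta,M\Delta\rangle\le\mathcal L[1]^{1/2}\big(\tilde{\mathbb E}\langle\Delta,M^2\Delta\rangle\big)^{1/2}\le\mathcal L[1]^{3/4}\big(\tilde{\mathbb E}\|M^2\Delta\|^2\big)^{1/4}.$$
By Lagrange's identity, applied to each row of $M^2$, the polynomial $\operatorname{tr}(M^4)\|\Delta\|^2-\|M^2\Delta\|^2$ is a sum of squares of polynomials of degree at most $3$. It therefore suffices to prove
$$\mathcal L[\operatorname{tr}M^4]\le\tilde O(k^2d^2n+k^2n^2)\,\mathcal L[1].\tag{4}$$

Expand $\operatorname{tr}M^4=\sum u_iu_au_ju_b\operatorname{tr}(A_iA_aA_jA_b)$. Each trace is a signed sum of sixteen terms, one for each subsequence of $(i,a,j,b)$. The empty subsequence gives $d$, and any other subsequence gives the cyclic product of the entries of $G$ along it. We group the tuples by their number of distinct indices.

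**One or two distinct indices.** The traces are $\tilde O(d^4)$ and $\tilde O(d^3)$ in absolute value, respectively. By (3), these tuples contribute at most $\tilde O(kd^4+k^2d^3)\mathcal L[1]$.

**Three distinct indices.** Every term is $\tilde O(d^2)$ in absolute value, with one exception: the full cyclic product when the repeated indices are cyclically adjacent. By (3), the unexceptional terms contribute at most $\tilde O(k^3d^2)\mathcal L[1]$. The exceptional terms sum to
$$4\sum_{i,a,b\text{ distinct}}u_iu_au_b\,G_{ii}G_{ia}G_{ab}G_{bi}=4\sum_iG_{ii}\bigg(\Big\|\sum_{a\ne i}u_iu_aG_{ia}z_a\Big\|^2-\sum_{a\ne i}u_iu_aG_{ia}^2G_{aa}\bigg).$$
The functional $\mathcal L$ is nonnegative on the subtracted sum. Moreover, $\|Z\|^2\sum_{a\ne i}(u_iu_aG_{ia})^2$ exceeds the squared norm by a sum of squares. So the exceptional terms contribute at most
$$4\|Z\|^2\sum_{i\ne a}G_{ii}G_{ia}^2\,\mathcal L[u_iu_a]\le\tilde O(k^2d^2n)\,\mathcal L[1].$$

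**Four distinct indices.** These tuples sum to the quadratic form of $T$ in the variables $u_iu_j$. The polynomial $\|T\|\sum_{i,j}(u_iu_j)^2$ exceeds this form by a sum of squares. By (3), the contribution is at most $\|T\|k^2\mathcal L[1]=\tilde O(k^2d^2n+k^2n^2)\mathcal L[1]$.

Since $d\le k\le n$, each of $kd^4$, $k^2d^3$ and $k^3d^2$ is at most $k^2d^2n$. This proves (4). ∎

### C.3 Proof of Lemma 4.4

Write $z_i=\Sigma^{-1/2}x_i$ and $\Delta=\Sigma^{1/2}(\theta-\theta^\star)$, so that $y_i-\langle x_i,\theta\rangle=\xi_i-\langle z_i,\Delta\rangle$. Let $Z$ be the matrix with rows $z_i$. For $n$ as in Theorem 4.1, with a large enough polylogarithmic factor, we have $d\le k\le n$. With probability at least $0.95$, all of the following hold:

1. $Z^\top Z\succeq0.8nI$ and $\|Z^\top\xi\|^2\le100nd$.
2. $\|\xi\|^2\le2n$, and $2\lambda\xi_i^2\le1$ for every $i$.
3. Lemma 4.3 holds with coefficient at most $n/10$.

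The bound on $\|Z^\top\xi\|^2$ is Markov's inequality, and the other bounds in the first two items are Gaussian tail bounds.

Let $t_0=\lceil\lambda\|\xi\|^2\rceil$ and $t=t_0+H$. Then $t\le k$. Evaluation at $(u,\theta)=(0,\theta^\star)$ has level $t_0$, so $B_r(\theta^\star)\subseteq K_{t_0}(D)$. Consequently,
$$\pi_D(S_D>t)\le(1+R/r)^de^{-\varepsilon H/4}\le e^{-5}<0.01.$$
It remains to show that $\|\tilde{\mathbb E}\Delta\|\le\alpha/2$ for every $\tilde{\mathbb E}$ of level $t$. Since $\Sigma\preceq I$, every point of $K_t(D)$ then has error at most $\alpha/2+r=3\alpha/4$.

The polynomial $F_D-\sum_iu_i$ is a sum of squares of quadratics. Hence $\tilde{\mathbb E}[p^2(k-\sum_iu_i)]\ge0$ for $\deg p\le3$, and item 3 applies. We use the identity
$$(1-u_i)(\xi_i-s)^2=(\xi_i-s)^2-2u_i\xi_i^2-2u_is^2+\big(u_i(\xi_i+s)\big)^2$$
with $s=\langle z_i,\Delta\rangle$. By item 2, the terms $u_i$ in $F_D$ absorb the terms $-2\lambda u_i\xi_i^2$. Thus
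$$\frac t\lambda\ge\frac{\tilde{\mathbb E}F_D}{\lambda}\ge\|\xi\|^2-2\,\tilde{\mathbb E}\langle Z^\top\xi,\Delta\rangle+\tilde{\mathbb E}\|Z\Delta\|^2-2\,\tilde{\mathbb E}\sum_iu_i\langle z_i,\Delta\rangle^2.$$
By item 1, $2\,\tilde{\mathbb E}\langle Z^\top\xi,\Delta\rangle\le0.1n\,\tilde{\mathbb E}\|\Delta\|^2+1000d$. Combining this with items 1 and 3 gives
$$\frac t\lambda\ge\|\xi\|^2-1000d+\frac n2\,\tilde{\mathbb E}\|\Delta\|^2.$$
Since $t\le\lambda\|\xi\|^2+2H$, we conclude that
$$\|\tilde{\mathbb E}\Delta\|^2\le\tilde{\mathbb E}\|\Delta\|^2\le\frac{4H}{\lambda n}+\frac{2000d}{n}=\frac{\alpha^2}8+\frac{2000d}{n}\le\frac{\alpha^2}4.\qquad∎$$

### C.4 Proof of Lemma 4.5

Let $c_t=e^{-\varepsilon t/4}-e^{-\varepsilon(t+1)/4}$ for $t<n$, and let $c_n=e^{-\varepsilon n/4}$. Then
$$e^{-\varepsilon S_D(z)/4}=\sum_{t=0}^nc_t\,\mathbf 1[z\in K_t(D)].$$
So $\pi_D$ is a mixture of the uniform laws on the nonempty sets $K_t(D)$, with weights proportional to $c_t\,\mathrm{vol}(K_t(D))$.

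Semidefinite programming determines which of these sets are nonempty. For each nonempty set, it also provides a membership oracle and the center of a ball of radius $r$ contained in the set.

Use Theorem A.4 to estimate all the volumes within a factor $e^{\pm\varepsilon/16}$, with total failure probability at most $\zeta/2$. When the estimates are correct, the normalized weights are within a factor $e^{\pm\varepsilon/8}$ of the true weights. Choose $t$ according to the estimated weights, sample from $K_t(D)$ within total variation distance $\zeta/2$ of uniform, and round to $Y$. The resulting law $\mu_D$ satisfies both inequalities. ∎
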